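# How Well Can Deletion Orders Be Approximated? Beyond Suffix-Conditioned Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

When an unlearning policy serves $k$ deletion requests one at a time, the final model depends on their order. For shared affine updates with contraction $\rho$ and offsets of norm at most $B$, Wang et al. (2026) find an order of regret at most $2B^2\rho^{2L}/(1-\rho)^2$ in time $k^{L+O(1)}$. We improve both the rate and the prefactor at that cost. Under the same hypotheses, for each fixed $\rho$, a randomized algorithm attains the rate $\rho^{\alpha L}$ for every $\alpha<16/7$. A second algorithm lowers the prefactor to $(1-\rho)^{-4/3}$ when some order attains the reference, and interpolates up to $(1-\rho)^{-2}$ as the optimal distance grows. Every exponent along this interpolation is optimal for polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also prove that exact ordering is NP-complete at every fixed rational $\rho\in(0,1)$, which answers a question left open by Wang et al.

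## 1 Introduction

A trained model that must forget several groups of examples is often corrected one request at a time. Later corrections act on the result of earlier ones, so the operator can influence the final model by choosing the schedule.

Wang et al. (2026) formalized this choice as the minimization of a terminal objective $J$ over permutations. Their main approximation result concerns updates $w\mapsto Mw+b_i$ with $\|M\|\le\rho<1$ and $\|b_i\|\le B$. Write $H=1/(1-\rho)$ for the memory horizon. Enumerating the last $L$ requests and solving an assignment problem for the others takes $O(k^{L+3})$ operations and gives, by their Proposition 2(c),
$$
J(\widehat\pi)-\min_\pi J(\pi)\le 2B^2H^2\rho^{2L}. \tag{1}
$$

The two factors in (1) matter in different regimes. At fixed contraction, the *rate* $\rho^{2L}$ determines the price of high accuracy. Under weak contraction, no affordable $L$ makes $\rho^{2L}$ small, and the *prefactor* $H^2$ is the whole guarantee. We improve each factor in the regime where it matters.

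**Contributions.** **(i)** Under the hypotheses of (1), we raise the rate exponent from $2$ to any $\alpha<16/7$ (Proposition 1). **(ii)** We determine the optimal polynomial-time prefactor, with matching upper and lower bounds (Propositions 2 and 3, Table 1). **(iii)** We show that exact ordering is NP-complete at every fixed rational contraction, and that much larger rate exponents would give faster clique algorithms (Proposition 4).

| Setting | Bound (1) | This paper | Matching hardness |
|---|---|---|---|
| $\min J=0$ | $H^2$ | $H^{4/3}$ | Yes |
| Start and reference of norm at most $BH$ | $H^2$ | $H^{3/2}$ | Yes |
| $\sqrt{\min J}\le BH^\theta$, with $2/3\le\theta<2$ | $H^2$ | $H^{1+\theta/2}$ | Yes |
| $M$ symmetric, $M\succeq0$, $\min J=0$ | $H^2$ | $H$ | Not claimed |
| $M=\rho I$, any reference | $H^2$ | $H$ | Not claimed |

Table 1: **Polynomial-time regret**, in units of $B^2$ and up to constant factors.

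## 2 Related Work

The closest work is Wang et al. (2026), from which we take the model and the idea of conditioning on a suffix. We know of no later improvement of (1). Their hardness proof needs $\rho\to1$. Kubo et al. (2024) prove hardness of composing linear functions to reach a target, using maps that do not share a contractive linear part.

Grouping variables into three sets and multiplying matrices is the method of Nešetřil and Poljak (1985) for cliques and of Williams (2005) for weighted binary constraints. Encoding weighted matchings by determinants is also classical (Lovász, 1979; Mulmuley et al., 1987), and Marx (2009) uses Laplace expansion to separate two parts of a matroid basis. Applying the clique method to a truncated suffix gives only the rate exponent $3/\omega<2$, where $\omega$ is the matrix multiplication exponent. Our contribution is a surrogate on which that method and assignment work together. The value $16/7$ uses the rectangular bounds of Uznański (2026) and Amanov et al. (2026), which extend $\omega\le9/4$ (OpenAI, 2026).

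Arora et al. (2002) round fractional assignments by cutting long alternating cycles, and obtain quasi-polynomial additive schemes for dense quadratic assignment. Chekuri et al. (2011) trade bias against concentration when rounding matchings, and Fischer (2020) rounds them one binary digit at a time. Our rounding lemma is a Euclidean version of these ideas. Sorting independently drawn times is standard in scheduling (Schulz and Skutella, 2002). Our lower bound starts from a gap problem of the kind used for discrepancy by Charikar et al. (2011). It shows that, for contractive updates, no efficient algorithm avoids the loss incurred by cutting cycles.

## 3 Deletion Ordering as a Trade-off Between Cost and Regret

Request $i$ acts by $U_i(w)=Mw+b_i$, where $\|M\|\le\rho\in(0,1)$ and $\|b_i\|\le B$. An order $\pi$ takes the start $w_0$ to an endpoint $w_\pi$.

**Terminal objective.** We index positions by *age*: $x_t=\pi_{k-t}$ is the request followed by exactly $t$ others. For a reference $z_R$, put $r=M^kw_0-z_R$ and $e_t(i)=M^tb_i$. Then
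$$
J(\pi)=\|w_\pi-z_R\|^2=\|r+u\|^2,\qquad u=\sum_{t=0}^{k-1}e_t(x_t).
$$
Let $J^\star=\min_\pi J(\pi)$ and $D=\sqrt{J^\star}$. The *regret* of $\pi$ is $J(\pi)-J^\star$. For any set $I$ of ages that are all at least $t_0$,
$$
\Big\|\sum_{t\in I}e_t(x_t)\Big\|\le BH\rho^{t_0}. \tag{2}
$$
Every update maps the *invariant ball* $\{\|w\|\le BH\}$ into itself.

**Cost.** All inputs, including $B$ and $\rho$, are rational, and $0\le L\le k$. We write $\mathrm{poly}$ for a polynomial in the input length that does not depend on $L$. *Cost $k^L$* means time $k^L\,\mathrm{poly}$. Randomized algorithms succeed with probability at least $2/3$, which can be amplified by keeping the best of several runs.

## 4 Rates, Prefactors, and Their Limits

### 4.1 Keeping a middle block improves the rate

The interaction between ages $s$ and $t$ has size at most $B^2\rho^{s+t}$. For accuracy of order $\rho^T$, an old request therefore needs to interact only with the most recent ones. Choose integers $a,c\ge1$, put $T=4a+c$, and split the ages into
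$$
I_1=[0,a),\quad I_2=[a,2a),\quad I_3=[2a,2a+c),\quad I_4=[2a+c,T),\quad I_5=[T,k),
$$
each intersected with $[0,k)$. With $u_j=\sum_{t\in I_j}e_t(x_t)$, define
$$
\widehat J=\|r\|^2+2\langle r,u\rangle+\|u_1+u_2+u_3\|^2+2\langle u_1+u_2,u_4\rangle .
$$
The first three blocks interact in pairs, so a matrix product can sum over $I_3$ for all suffixes at once. The last two blocks carry assignment costs. All five still compete for the same requests, and a determinant enforces that constraint.

**Proposition 1 (Improved rate).** *(a) The surrogate satisfies $\sup_\pi|J-\widehat J|\le5B^2H^2\rho^T$. A randomized algorithm finds an order of regret at most $11B^2H^2\rho^T$. For some $P=(2/\rho)^{O(T)}\mathrm{poly}$, it uses $P$ products of a $k^a\times k^c$ matrix and a $k^c\times k^a$ matrix with $P$-bit entries, and $P(k^{2a}+k^{a+c})$ further time.*

*(b) Fix $\rho\in(0,1)$ and $\alpha<16/7$. For every $L$, a randomized algorithm of cost $k^L$ finds an order with*
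$$
J(\widehat\pi)-J^\star\le C_{\rho,\alpha}\,B^2\rho^{\alpha L}.
$$
*The constant does not depend on $k$, $L$, the dimension, $w_0$, or $z_R$.*

Equivalently, the accuracy of (1) is available in time $k^{(7/8+\eta)L+O(1)}$ for any $\eta>0$. A strict improvement does not require the 2026 matrix multiplication results: the earlier bound $\omega<2.372$ (Alman et al., 2025) already gives $\alpha=2.1$. The proof is in Appendix A.1.

### 4.2 Relaxing the prefix reduces the prefactor

The factor $H^2$ in (1) comes from discarding all interactions within the prefix. These interactions can be kept, because $J$ extends to a convex function on doubly stochastic matrices. The loss then comes only from rounding.

For any $p\in(0,1]$, we can round with bias of order $pH$ and variance of order $H/p$. The bias is multiplied by the remaining distance to the reference, so the best choice of $p$ depends on $D$. At $D=0$, balancing $(pH)^2$ against $H/p$ gives $H^{4/3}$.

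**Proposition 2 (Improved prefactor).** *Let $\beta=B\rho^L$. Each of the following is achieved at cost $k^L$, with $\rho$ part of the input and without knowledge of $D$.*

*(a) For arbitrary $M$ and an absolute constant $C$, a randomized algorithm finds an order with*
$$
J(\widehat\pi)-J^\star\le C\beta^2\min\Big\{H^2,\;H^{4/3}+H\sqrt{D/\beta}\Big\}. \tag{3}
$$

*(b) If $M$ is symmetric positive semidefinite, a randomized algorithm finds an order with $\sqrt{J(\widehat\pi)}\le D+27\beta\sqrt H$.*

*(c) If $M=\rho I$, a deterministic algorithm finds an order of regret at most $5\beta^2H$.*

Part (b) covers non-overshooting gradient steps with a shared Hessian. Part (c) covers damped Newton steps with fixed offsets.

Part (a) also gives a depth that is uniform in the contraction. If $w_0$ and $z_R$ lie in the invariant ball, then $D\le2BH$. Since $\rho^{3L/2}\le(1+L/H)^{-1/2}$, the regret is
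$$
O\big(B^2H^{3/2}\rho^{3L/2}\big)=O\Big(\frac{B^2H^2}{\sqrt{H+L}}\Big).
$$
Thus $L=O(\varepsilon^{-2})$ gives regret $\varepsilon B^2H^2$ for every $\rho$. The depth that (1) requires for the same accuracy diverges as $\rho\to1$. The proofs are in Appendix A.2.

### 4.3 The new prefactor is optimal

Both terms $H^{4/3}$ and $H\sqrt{D/\beta}$ in (3) are necessary. A scaled cyclic shift can make a long group of requests behave as one Boolean variable, while charging a penalty whenever the group is split.

**Proposition 3 (Matching hardness).** *(a) For some $\gamma>0$, it is NP-hard to distinguish $J^\star=0$ from $J^\star\ge\gamma B^2H^{4/3}$.*

*(b) For each rational $\theta\in[2/3,2)$ there is $\gamma_\theta>0$ with the following property. Given an instance and a number $0\le D_0\le BH^\theta$, it is NP-hard to distinguish*
$$
J^\star=D_0^2\qquad\text{from}\qquad J^\star\ge D_0^2+\gamma_\theta B^2H^{1+\theta/2}.
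$$
*For $\theta=1$, the instances of the first kind can be taken with $w_0$ and $z_R$ in the invariant ball.*

An algorithm with regret below the gap on instances of the first kind would distinguish the two cases. Hence the first three rows of Table 1 are optimal up to constants unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Taking $\theta$ near $2$ also rules out a polynomial-time bound $O(B^2H^{2-\eta})$ valid for all references. The construction is in Appendix A.3.

### 4.4 Exact complexity at fixed contraction

**Proposition 4 (Hardness at every contraction).** *Fix a rational $\rho\in(0,1)$, and restrict to $M=\rho I$ and $b_i\in\{0,1\}^d$.*

*(a) Deciding whether $J^\star$ is at most a given rational number is NP-complete.*

*(b) Suppose that for some $\alpha>0$ an algorithm has regret $O(B^2\rho^{\alpha L})$ at cost $k^L$ for all $L$. Then cliques of size $g=\lceil\log^2n\rceil$ in $n$-vertex graphs can be detected in time $n^{(2/\alpha+o(1))g}$.*

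Each of these updates is a gradient step of size $1-\rho$ on $\frac12\|w-Hb_i\|^2$. Part (a) therefore strengthens Proposition 4 of Wang et al. within its own class of updates.

For comparison with (b), the Nešetřil–Poljak algorithm takes time $n^{(\omega/3+o(1))g}$, which at $\omega=9/4$ corresponds to $\alpha=8/3$. Vassilevska Williams and Zamir (2026) lower $\omega/3$ by an absolute constant for large fixed clique sizes. The reduction is in Appendix A.4.

## 5 Discussion and Conclusion

Suffix-conditioned assignment discards interactions that can be retained at the same asymptotic cost. At fixed contraction, retaining a block of them improves the rate. Under weak contraction, retaining all of them in a convex relaxation gives the optimal polynomial-time prefactor. That prefactor depends on how close the best order comes to the reference, and it is smaller for symmetric positive updates than for general contractions.

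## References

- J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.
- A. Amanov, M. van den Berg, J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.
- S. Arora, A. Frieze, H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Programming*, 2002.
- M. Charikar, A. Newman, A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.
- C. Chekuri, J. Vondrák, R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. *SODA*, 2011.
- U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
- M. Fischer. Improved deterministic distributed matching via rounding. *Distributed Computing*, 2020.
- M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.
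- S. Kubo, K. Makino, S. Sakamoto. Composition orderings for linear functions and matrix multiplication orderings. *ISAAC*, 2024.
- L. Lovász. On determinants, matchings, and random algorithms. *FCT*, 1979.
- D. Marx. A parameterized view on matroid optimization problems. *Theoret. Comput. Sci.*, 2009.
- K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- J. Nešetřil, S. Poljak. On the complexity of the subgraph problem. *Comment. Math. Univ. Carolinae*, 1985.
- OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
- A. Schulz, M. Skutella. Scheduling unrelated machines by randomized rounding. *SIAM J. Discrete Math.*, 2002.
- P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.
- V. Vassilevska Williams, O. Zamir. Preprint refuting the $k$-Clique hypothesis, 2026.
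- X. Wang, Z. Zhao, Y. He, X.-W. Chang, A. Smola. When is deletion ordering tractable? From update dynamics to permutation structure. arXiv:2610.01149, 2026.
- R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 2005.

## A Proofs and technical details

### A.1 Minimizing the five-block surrogate

Rescale all vectors so that $BH=1$.

**Uniform error.** Expanding $\|u\|^2$ gives
$$
J-\widehat J=2\langle u_1+u_2,u_5\rangle+2\langle u_3,u_4+u_5\rangle+\|u_4+u_5\|^2 .
$$
By (2), these terms have absolute values at most $2\rho^T$, $2\rho^{2a}\rho^{2a+c}$, and $\rho^{4a+2c}$. Their sum is at most $5\rho^T$.

**Bounded integer weights.** The vector $r$ may be arbitrarily large, so we first reduce the linear costs. Assignment duality gives, in polynomial time, a decomposition
$$
2\langle r,e_t(i)\rangle=\mu_i+\nu_t+\bar C_{i,t},
$$
where $\bar C\ge0$ and $\bar C$ vanishes along some order. Hence $J=J_0+\sum_t\bar C_{x_t,t}+\|u\|^2$ for a constant $J_0$. Since $0\le\|u\|^2\le1$, an optimal order uses only pairs with $\bar C_{i,t}\le1$. Call these pairs, and the orders consisting of them, *allowed*.

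Let $s_j$ be the tuple of requests on $I_j$. The quantity $\widehat J-J_0$ is a sum of $k+3$ terms. Three of them are
$$
\|u_1+u_2\|^2,\qquad 2\langle u_1,u_3\rangle+\|u_3\|^2,\qquad 2\langle u_2,u_3\rangle .
$$
There is one more for each age $t$, namely $\bar C_{x_t,t}$, increased by $2\langle u_1+u_2,e_t(x_t)\rangle$ if $t\in I_4$. On allowed pairs every term has absolute value at most $3$.

Divide each term by $\rho^T/(k+3)$ and round down. Denote the resulting integers by $g_{12}(s_1,s_2)$, $g_{13}(s_1,s_3)$, $g_{23}(s_2,s_3)$, and $h_t(x_t)$. Here $h_t$ also depends on $(s_1,s_2)$ when $t\in I_4$. Their sum $\Lambda(x)$ satisfies $|\Lambda|\le W$ for an integer $W=O(k^2\rho^{-T})$.

The total rounding error lies in $[0,\rho^T]$. An allowed order minimizing $\Lambda$ therefore has regret at most $(5+5+1)\rho^T$.

**A generating function.** Define
$$
F(y)=\sum_{x\text{ allowed}}\operatorname{sgn}(x)\,y^{\Lambda(x)}\prod_t\xi_{x_t,t}.
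$$
Different orders give different monomials in $\xi$, so the lowest power of $y$ is $\min\Lambda$. Substitute independent uniform values from $\{1,\dots,6k^3\}$ for the $\xi_{i,t}$. By the Schwartz–Zippel lemma, the lowest coefficient vanishes with probability at most $1/(6k^2)$. Evaluating $F$ at $y=1,\dots,2W+1$ and interpolating thus finds $\min\Lambda$.

To recover an order, try deleting each allowed pair in turn, and keep the deletion if the minimum is unchanged. Every surviving pair belongs to every surviving minimizer, so the surviving pairs form one minimizer. With fresh randomness for each call, all of the at most $k^2+1$ calls succeed with probability at least $2/3$.

**Evaluation.** Fix numerical values of $y$ and $\xi$. For arbitrary tuples $s_1,s_2,s_3$, possibly with repeated requests, define a $k\times k$ matrix $Q$ with entries $\xi_{i,t}y^{h_t(i)}$. Set the entry to zero if $(i,t)$ is not allowed, or if the tuples place a request other than $i$ at age $t$. The Leibniz formula gives
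$$
F(y)=\sum_{s_1,s_2,s_3}y^{g_{12}+g_{13}+g_{23}}\det Q .
$$
The columns in $I_1\cup I_2\cup I_4$ depend only on $(s_1,s_2)$. Those in $I_3$ depend only on $s_3$, and those in $I_5$ are fixed.

Let $T'=\min\{T,k\}$. Gaussian elimination gives an invertible integer matrix $G$ whose first $T'$ rows annihilate the $k-T'$ fixed columns. Then $GQ$ is block triangular. So $\det Q$ equals a number $\lambda$, independent of the tuples, times the leading $T'\times T'$ minor of $GQ$. Laplace expansion of that minor along the columns in $I_3$ gives
$$
\det Q=\lambda\sum_{R}\Phi_R(s_1,s_2)\,\Psi_R(s_3),
$$
where $R$ ranges over at most $2^T$ sets of rows and $\Phi_R,\Psi_R$ are signed minors. Therefore
$$
F(y)=\lambda\sum_R\sum_{s_1,s_2}y^{g_{12}(s_1,s_2)}\Phi_R(s_1,s_2)
\Big[\sum_{s_3}y^{g_{13}(s_1,s_3)}\,\Psi_R(s_3)\,y^{g_{23}(s_2,s_3)}\Big].
$$
For each $R$, the brackets for all $(s_1,s_2)$ are the entries of one matrix product of shape at most $k^a\times k^c\times k^a$. After clearing powers of $y$, all numbers are integers whose bit length is polynomial in $k$ and $W$. Each minor takes time polynomial in $W$ and the input length. This proves Proposition 1(a).

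**Choice of blocks.** Uznański (2026, Corollary 1.2) proves the following over fields of characteristic zero. For $s\ge1/2$, an $N\times N^s$ matrix and an $N^s\times N$ matrix can be multiplied by a recursive bilinear algorithm in $N^{1+s+1/(4s)+o(1)}$ operations. At $s=2/3$ the exponent is $49/24$.

Choose $\eta>0$ with $14/(49/8+2\eta)\ge\alpha$, and set
$$
n=\Big\lfloor\frac{L}{49/8+2\eta}\Big\rfloor,\qquad a=3n,\qquad c=2n,\qquad T=14n\ge\alpha L-14 .
$$
Each product takes $O(k^{(49/8+\eta)n})$ operations. A fixed rational bilinear scheme increases bit lengths by only $O(n\log k)$. The factor $(2/\rho)^{O(T)}$ is at most $k^{\eta n}$ once $k$ exceeds a constant depending on $\rho$ and $\eta$.

The cost is therefore $k^L$, and the regret is at most $11\rho^{-14}B^2H^2\rho^{\alpha L}$. For smaller $k$, enumerate all orders. If $n=0$, then $L$ is bounded and (1) suffices. This proves (b). The same argument with $a=c$ gives every $\alpha<5/\omega$. ∎

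### A.2 Rounding the relaxed prefix

**Lemma 5 (Bias and variance).** *Let $X$ be a rational $n\times n$ doubly stochastic matrix, and let $p\le1$ be a power of two. Suppose $\|v_{i,t}\|\le a_t$, and put $A_1=\sum_t a_t$ and $A_2=\sum_t a_t^2$. In polynomial time one can sample a permutation $x$ such that*
$$
\sum_tv_{x_t,t}-\sum_{i,t}X_{it}v_{i,t}=Z+Y,\qquad
\mathbb EZ=0,\quad \mathbb E\|Z\|^2\le\frac{6A_2}{p},\quad \mathbb E\|Y\|\le5pA_1 .
$$

*Proof.* Choose the least $m$ with $n2^{-m}\le p/2$, and round $X$ down to multiples of $2^{-m}$. Each column loses at most $p/2$.

We then perform steps $j=m,\dots,1$. Before step $j$, the entries are nonnegative multiples of $2^{-j}$, and all row and column sums are at most one. Call a cell *odd* if its entry is an odd multiple of $2^{-j}$. Each column has at most $2^j$ odd cells.

Pair up the odd cells within each row and within each column, leaving at most one unpaired per line. The pairings form a graph on the odd cells whose components are paths and even cycles. Delete each vertex independently with probability $p_j=p2^{-\lceil j/2\rceil}$, and give deleted cells the sign $\chi_e=-1$. On each remaining component, choose one of its two alternating signings uniformly and independently. Add $2^{-j}\chi_e$ to each odd cell $e$.

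The entries are now nonnegative multiples of $2^{-(j-1)}$. The signs of two paired cells sum to at most zero. A line with an unpaired cell had a sum that was an odd multiple of $2^{-j}$, hence at most $1-2^{-j}$. So all line sums remain at most one.

Condition on the earlier steps. We have $\mathbb E\chi_e=-p_j$. For $e\ne f$, the value $|\mathrm{Cov}(\chi_e,\chi_f)|$ is the probability that both cells survive in the same component. Counting in both directions from $e$,
$$
\sum_f|\mathrm{Cov}(\chi_e,\chi_f)|\le1+2\sum_{s\ge1}(1-p_j)^s\le2/p_j .
$$
Let $\Delta_j=2^{-j}\sum_e\chi_ev_e$. Using $|\langle v_e,v_f\rangle|\le(\|v_e\|^2+\|v_f\|^2)/2$, we obtain, still conditionally,
$$
\|\mathbb E\Delta_j\|\le p_jA_1,\qquad \mathbb E\|\Delta_j-\mathbb E\Delta_j\|^2\le2^{1-j}A_2/p_j .
$$
Each column sum also loses at most $p_j$ in expectation.

Let $Z$ be the sum of the conditionally centered increments. These are martingale differences, and $\sum_j2^{1-j}/p_j\le6/p$, which gives both claims about $Z$.

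The final matrix is a partial permutation, which we complete arbitrarily. Since $\sum_jp_j\le2p$, each column is empty before completion with probability at most $5p/2$. The remainder $Y$ consists of the initial rounding, the conditional means, and the completion. Their expected norms total at most $(p/2+2p+5p/2)A_1=5pA_1$. ∎

**General contractions.** For each ordered suffix of length $L$, let $r_s=r+\sum_{t<L}e_t(x_t)$. Minimize
$$
\Big\|r_s+\sum_{i}\sum_{t\ge L}X_{it}\,e_t(i)\Big\|^2
$$
over doubly stochastic matrices $X$ on the remaining requests and ages. Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). Apply Lemma 5 for every power of two $p\in[1/(2H),1]$. Return the best order among these and the one from (1).

Put $K=\max\{H^{2/3},D/\beta\}$. If $K\ge H^2$, then (1) proves (3). Otherwise, consider the suffix of an optimal order, for which the relaxed residual has norm at most $D$. Consider also the value $p\in(K^{-1/2}/2,K^{-1/2}]$, which is among those tried. We have $A_1\le\beta H$ and $A_2\le\beta^2H$. The triangle and Jensen inequalities give
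$$
\mathbb E\sqrt J\le\sqrt{D^2+V}+5\beta H/\sqrt K,\qquad V=12\beta^2H\sqrt K .
$$
Now $\sqrt{D^2+V}-D\le\min\{\sqrt V,V/(2D)\}$. Use the first bound if $K=H^{2/3}$ and the second if $K=D/\beta$. In either case the result is at most $6\beta H/\sqrt K$.

The excess $\Gamma=\sqrt J-D$ is nonnegative and has mean at most $11\beta H/\sqrt K$. By Markov's inequality, with probability at least $2/3$,
$$
\Gamma\le33\beta H/\sqrt K\le33\beta K .
$$
Since $D\le\beta K$, the regret $\Gamma(2D+\Gamma)$ is then at most $33\cdot35\,\beta^2H\sqrt K$. This proves Proposition 2(a).

**Positive semidefinite updates.** In (b) and (c) we again try every suffix and analyze that of an optimal order. Renumber the remaining ages from zero and replace $b_i$ by $M^Lb_i$, so that $\|b_i\|\le\beta$.

For (b), draw independent times $\tau_i$ with $\Pr[\tau_i=t]=X_{it}$. The vector $\sum_iM^{\tau_i}b_i$ has the relaxed mean, and its variance is at most $\beta^2\sum_t\rho^{2t}\le\beta^2H$. Sort the requests by $\tau_i$ to obtain distinct ages $t_i$.

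The sets $\{i:\tau_i\le t\}$ and $\{i:t_i\le t\}$ are nested. The second has size $t+1$. The size $N_t$ of the first has mean $t+1$ and variance at most $t+1$. By the spectral theorem,
$$
\|M^t(I-M)\|\le\rho^{t/2}\max_{0\le\lambda\le1}\lambda^{t/2}(1-\lambda)\le\frac{2\rho^{t/2}}{t+1}.
$$
Telescoping each difference $M^{t_i}-M^{\tau_i}$ gives
$$
\mathbb E\Big\|\sum_i(M^{t_i}-M^{\tau_i})b_i\Big\|
\le\beta\sum_t\|M^t(I-M)\|\,\mathbb E|N_t-t-1|
\le2\beta\sum_t\frac{\rho^{t/2}}{\sqrt{t+1}}\le8\beta\sqrt H .
$$
For the last step, split the sum at $t+1=H$ and use $\sum_t\rho^{t/2}\le2H$. Thus $\mathbb E\Gamma\le9\beta\sqrt H$, and Markov's inequality proves (b).

**Scalar updates.** For (c), give request $i$ the weight $\phi_i=\rho^{t_i}$, so that the objective is $f(\phi)=\|r_s+\sum_i\phi_ib_i\|^2$. Start from an order minimizing the linear part of $f$. Its regret is at most $\beta^2k^2$. Swap two requests whenever this lowers $f$ by more than $\delta=\beta^2/k^2$. At most $k^4$ swaps occur.

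At termination, put $h=\nabla f(\phi)-4\beta^2\phi$. Expanding the effect of a swap and using $\|b_i-b_j\|^2\le4\beta^2$ shows that $(\phi_i-\phi_j)(h_i-h_j)\le\delta$ for all $i,j$.

Let $\phi'$ be the optimal rearrangement of the weights. For thresholds $s,z$, write $I=\{i:\phi_i>s\}$, $I'=\{i:\phi'_i>s\}$, and $E=\{i:h_i>z\}$. Since $|I|=|I'|$,
$$
|I\cap E|-|I'\cap E|\le\min\{|I\cap E|,\,|I^c\cap E^c|\}\le|I\cap E|\,|I^c\cap E^c| .
$$
Integrating over $s$ and $z$ gives
$$
\langle h,\phi-\phi'\rangle\le\sum_{i,j}(\phi_i-\phi_j)_+(h_i-h_j)_+\le k^2\delta=\beta^2 .
$$
Finally, convexity and $\langle\phi,\phi'\rangle\ge0$ give
$$
f(\phi)-f(\phi')\le\langle\nabla f(\phi),\phi-\phi'\rangle\le\beta^2+4\beta^2\|\phi\|^2\le5\beta^2H. \qquad ∎
$$

### A.3 Hardness of improving the prefactor

**A gap problem for signs.** Consider formulas with three distinct variables per clause and five occurrences per variable. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates an $\varepsilon_0$ fraction of the clauses (Feige, 1998).

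Encode truth values by $\pm1$. For each of the $m$ clauses, with literals $l_1,l_2,l_3$, introduce two new signs $s,s'$ and the equation
$$
l_1+l_2+l_3+s+s'=1 .
$$
The new signs can satisfy this equation exactly when the clause is true. Otherwise the two sides differ by at least $2$.

Double the number of signs by adding unused ones, which can balance any solution. This gives a matrix $A\in\{0,\pm1\}^{m\times N}$ with $N\le6m$. It has at most five nonzero entries in each row and column, so $\|A\|\le5$. For a constant $\varepsilon>0$, it is NP-hard to distinguish these cases:

- *Yes:* some $y\in\{\pm1\}^N$ has $Ay=\mathbf 1$ and $\sum_vy_v=0$.
- *No:* every $y\in\{\pm1\}^N$ has $\|Ay-\mathbf 1\|^2\ge\varepsilon N$.

**Requests.** For an integer $\ell\ge2$, set $k=N\ell$ and $\rho=1-1/(2k)$. Then $H=2k$, and $\rho^{-t}\le2$ for $t\le k$. The requests are the pairs $(v,j)$ with $0\le v<N$ and $0\le j<\ell$. Each has two *legal* ages,
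$$
t_{+}(v,j)=v\ell+j,\qquad t_{-}(v,j)=v\ell+\big((j+1)\bmod\ell\big).
$$
Let $S$ be the cyclic shift of an orthonormal basis $f_0,\dots,f_{k-1}$, and let $A_v$ be column $v$ of $A$. On $\mathbb R^{1+m}\otimes\mathbb R^k$, take $w_0=0$ and
$$
M=I\otimes\rho S,\qquad b_{v,j}=\sum_{\sigma=\pm1}(1,\sigma A_v)\otimes(\rho S)^{-t_\sigma(v,j)}f_0 .
$$
The two summands are orthogonal, so $\|b_{v,j}\|^2\le2\cdot6\cdot4$ and we may take $B=7$.

A request placed at its legal age $t_\sigma$ contributes $(1,\sigma A_v)$ to the $f_0$-component of the endpoint. We then say that it has sign $\sigma$. At any other age it contributes zero to that component.

If all $\ell$ requests of $v$ are legal, they have the same sign. Indeed, a negative request $(v,j)$ occupies the positive age of its cyclic successor, which must then be negative too. Conversely, every $y\in\{\pm1\}^N$ defines an order in which all requests are legal.

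**The reference.** The order defined by $y$ has endpoint
$$
w(y)=\sum_{\sigma,\sigma'=\pm1}\tfrac12\Big(N+\sigma'\textstyle\sum_vy_v,\;\;\sigma A\mathbf 1+\sigma\sigma'Ay\Big)\otimes W_{\sigma,\sigma'},
$$
where $W_{\sigma,\sigma'}=\sum_j(\rho S)^{t_{\sigma'}(v,j)-t_\sigma(v,j)}f_0$ does not depend on $v$. Thus $w(y)$ depends on $y$ only through $\sum_vy_v$ and $Ay$.

Let $w^\circ$ be the vector obtained by substituting $\sum_vy_v=0$ and $Ay=\mathbf 1$ in this formula. It can be computed without knowing a solution, and its $f_0$-component is $(k,\ell\mathbf 1)$. Set
$$
z_R=w^\circ+(D_0,0)\otimes f_0 .
$$

**The gap.** Consider any order. Let $q$ be its number of illegal requests, and let $\zeta_v$ be the sum of the signs of the legal requests of $v$. The $f_0$-component alone gives
$$
J\ge(D_0+q)^2+\|A\zeta-\ell\mathbf 1\|^2 .
$$
In the Yes case some order ends at $w^\circ$, so $J^\star=D_0^2$.

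In the No case, let $y_v$ be the sign of $\zeta_v$, chosen arbitrarily at zero. The vector $\zeta-\ell y$ has at most $q$ nonzero entries, each of absolute value at most $\ell$. Hence
$$
\|A\zeta-\ell\mathbf 1\|\ge\ell\big(\sqrt{\varepsilon N}-5\sqrt q\big).
$$
Put $q_0=\varepsilon N/100$. If $q\le q_0$, then $J-D_0^2\ge\varepsilon N\ell^2/4$. Otherwise, $J-D_0^2\ge q_0(2D_0+q_0)$. For a constant $\gamma'>0$, it follows that
$$
J^\star-D_0^2\ge\gamma'N\min\{\ell^2,\;D_0+N\}.
$$

**Parameters.** For (a), take $D_0=0$ and $\ell=\lceil\sqrt N\rceil$. Then $H=\Theta(N^{3/2})$, and the gap is $\Omega(N^2)=\Omega(H^{4/3})$.

For (b), take $\ell=\lceil N^{\theta/(2-\theta)}\rceil$ and $D_0=\lfloor H^\theta\rfloor$. Then $\ell=\Theta(H^{\theta/2})$ and $D_0=\Theta(\ell^2)$. The gap is $\Omega(N\ell^2)=\Omega(H^{1+\theta/2})$.

Both constructions take polynomial time. When $\theta=1$, a Yes instance has $\|z_R\|\le Bk+H\le BH$, so its reference lies in the invariant ball. ∎

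### A.4 Hardness at fixed contraction

**Construction.** Take a graph on $N$ vertices, partitioned into classes $V_0,\dots,V_{g-1}$. Deciding whether some clique meets every class is NP-hard. Ordinary $g$-clique on $n$ vertices reduces to it with $N=gn$, by making $g$ copies of the vertex set.

Create one request for each vertex, and $n_0$ dummy requests. Use one coordinate for each class, one for each nonadjacent pair of distinct vertices, and further coordinates private to single requests. A vertex vector has a one at its class and at each nonadjacent pair containing it. Pad every request, including each dummy, with private ones until it has exactly $N$ ones outside the class coordinates.

Let $w_0=0$. Let $z_R$ equal $\rho^j$ at the coordinate of class $j$ and zero elsewhere. Writing $\phi_v=\rho^{\text{age of }v}$, we get
$$
J=J_0+\sum_{j<g}\Big(\sum_{v\in V_j}\phi_v-\rho^j\Big)^2+2\sum_{\{v,v'\}\text{ nonadjacent}}\phi_v\phi_{v'},
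\qquad J_0=N\sum_{t<k}\rho^{2t}.
$$
Put $\mu=\rho^{2g}/(4H^2)$, and choose $n_0=2g+O_\rho(1)$ so that $3H^2\rho^{n_0}\le\mu/3$.

**If the clique exists.** Give its vertex in $V_j$ age $j$. Give the next ages to the dummies and the oldest ages to the other vertices. Those other vertices have total weight $\tau\le H\rho^{n_0}$, so
$$
J-J_0\le\tau^2+2H\tau\le\mu/3 .
$$

**If it does not.** Consider any order. If some class $V_j$ has total weight below $\rho^j/2$, then $J-J_0\ge\rho^{2j}/4\ge\mu$. Otherwise, since the weights are distinct powers of $\rho$, the heaviest vertex of each $V_j$ has weight at least $\rho^j/(2H)$. Two of these $g$ vertices are nonadjacent, so again $J-J_0\ge\mu$.

**Consequences.** The threshold $J_0+\mu/2$ has polynomial bit length and separates the two cases. Any order can be evaluated exactly in polynomial time. This proves (a).

For (b), we have $k=n^{1+o(1)}$ and may take $B=N$. The assumed regret is below $\mu/3$ for some $L=2g/\alpha+O_\rho(\log n)$. Comparing the value of the returned order with $J_0+2\mu/3$ decides the instance in time $k^L\,\mathrm{poly}=n^{(2/\alpha+o(1))g}$. ∎

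## B Limitations and Scope

The results concern known shared affine updates and a squared terminal distance, and we report no experiments. Proposition 1 is an asymptotic improvement that relies on fast matrix multiplication. The constants in Proposition 2 are not optimized. The rate and the prefactor are improved by separate algorithms, and we do not claim the product of the two gains. The prefactor is shown to be optimal for polynomial time, which includes every fixed $L$, but not for growing $L$. We have not determined the optimal rate exponent, and a gap remains between $16/7$ and the clique barrier of Proposition 4(b).
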